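# Learning Residual Automata from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Lemay and Terlutte asked for an algorithm that builds, from randomly drawn examples, a residual finite state automaton (RFSA) close to the target. We give one. If every prime residual is defined by a word of length at most $d$, it learns from uniformly random labelled words of varying lengths in time polynomial in $|\Sigma|^d$. It makes no query. Its cost depends neither on the size of the minimal DFA nor on the length of the words that separate residuals. When the defining words are frequent, positive examples suffice: the language may then be exponentially sparse, the error is multiplicative, and the output is an automaton with no more states than the canonical RFSA. The method extends to ambiguous context-free grammars.

**Key words:** regular inference, non deterministic automata, PAC learning, positive examples.

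## 1 Introduction

The classical inference algorithms need two kinds of words: words that *reach* the states of the target, and words that *separate* them. The algorithm of Trakhtenbrot and Barzdin [TB73] needs both to be short. RPNI [OG92] and DeLeTe [DLT00] are guaranteed to succeed when both appear in the sample. DeLeTe, which infers RFSA, rejects an inclusion $u^{-1}L\subseteq v^{-1}L$ when it finds a positive example $uw$ and a negative example $vw$. But a random sample almost never contains the same long suffix twice, and the words that show a residual to be prime can be exponentially long. The authors of [DLT00] conjectured that such words are harmless for approximate learning. They left open the problem of finding an RFSA close to the target under a given distribution.

Some restriction is needed, since DFA are cryptographically hard to learn even under the uniform distribution [DV21]. We show that it is enough to restrict the words of the first kind. We consider examples with independent letters and varying lengths, and prove three results.

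- A context-free language whose nonterminals are defined by frequent contexts is learnable in polynomial time from positive examples, with multiplicative error at each length (Theorem 1). The distribution of lengths is unknown.
- Given a prefix-closed set of frequent words that includes words defining the $n$ prime residuals of a regular language, the learner returns an NFA with at most $n$ states, and a small RFSA (Theorem 2).
- With uniformly random labelled examples, only a bound $d$ on the length of these words is needed (Theorem 3). The time is polynomial for logarithmic $d$, although the minimal DFA may then be exponential.

The difficulty comes from unions. One could learn the residuals by increasing length, and accept an inclusion when it is violated no more often than the errors already made can explain. But a residual is a union of many overlapping residuals, so the error bound is then multiplied at each letter. We avoid this by following the derivations of the current hypothesis. The error of a derivation is a telescoping sum, and the expectation of each term can be measured on unrelated examples. Inherited errors cancel, and some rule is proved wrong.

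Polynomial bounds for passive learning usually involve a measure of separation between states, such as distinguishability [CT04] or a singular value [HKZ12]. Probabilistic residual automata [ELDD02] and anchored probabilistic grammars [CF20] were studied in the limit. All these models are built from mixtures, whereas our distributions may have no small probabilistic automaton (Example 2). Random DFA can be learned from words of a single length [Che26]; our targets are non deterministic and are not random. RFSA [BHKL09] and grammars defined by contexts [Cla10, Yos11] can be learned with membership queries. Shibata and Yoshinaka [SY16] replace these queries by positive data under further assumptions on the distribution. To our knowledge, no published passive algorithm for these classes has a cost independent of the separating words.

Several ingredients have earlier sources. Tracing an error down a derivation is due to Shapiro [Sha83] and, for grammars, to Angluin [Ang87]; both use queries. Optimistic elimination through an averaged telescoping sum is used in reinforcement learning [JKALS17]. The propagation of errors between separately taught concepts was studied by Rivest and Sloan [RS94]. The multiplicative criterion follows [DDS15].

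Section 2 presents the model and Sect. 3 the class of targets. The learning algorithm is given in Sect. 4. In Sect. 5 we turn its output into a small automaton, and Sect. 6 discusses the hypotheses.

## 2 Preliminaries

### 2.1 Languages, Automata and Grammars

We write $\varepsilon$ for the empty word, $K[s]$ for the set of words of length $s$ in a language $K$, and $L_u$ for the residual $u^{-1}L=\{v\mid uv\in L\}$. A non-empty residual is *prime* if it is not the union of the residuals strictly included in it. Every residual of a regular language is the union of the primes it contains. The *depth* of $L$ is the least $d$ such that every prime equals some $L_u$ with $|u|\le d$.

An *RFSA* is an NFA in which the language of each state is a residual of the recognized language. The *canonical RFSA* of $L$ has the primes as states. A prime is initial if it is included in $L$ and final if it contains $\varepsilon$. There is an $a$-transition from $L_p$ to $L_q$ when $aL_q\subseteq L_p$. No RFSA for $L$ has fewer states [DLT00].

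The rules of our grammars have the form $A\to a$ or $A\to X_1\cdots X_k$ with $2\le k\le b$, where each $X_i$ is a letter or a nonterminal. The bound $b$ is a fixed constant.

### 2.2 Learning from Random Examples

The learner is given a positive rational weight $\mu(a)$ for each letter. The weight of a word is the product of the weights of its letters. The weight of a finite set is the sum of the weights of its words.

**Definition 1.** *A* source *for $L$ is a probability distribution $P$ such that $P(x)=\lambda_{|x|}\,\mu(x)$ for $x\in L$ and $P(x)=0$ otherwise. The numbers $\lambda_t\ge0$ are arbitrary and unknown.*

For $\mu=1$, a source chooses a length in any way, then a uniform word of $L$ of that length. The positive examples of any process that chooses a length and then independent, identically distributed letters also form a source.

The learner receives a horizon $h\ge1$, an accuracy $\alpha\in(0,1)$, a confidence parameter $\delta$, and the bounds $d$ and $\rho$ used below. *Polynomial* means polynomial in $|\Sigma|$, $h$, $d$, $1/\rho$, $1/\alpha$, $\log(1/\delta)$ and the size of $\mu$. Our algorithms make polynomially many estimates, each with fresh examples and a suitably small failure probability. We assume in the proofs that they all succeed.

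We use the following theorem of Meel and de Colnet [MdC26].

**Fact 1.** *Given a context-free grammar for $K$ and a length $t$, one can estimate $|K[t]|$ within a factor $1\pm\theta$, and sample $K[t]$ uniformly within a factor $1\pm\theta$, with failure probability $\delta$. The time is polynomial in the size of the grammar, $t$, $1/\theta$ and $\log(1/\delta)$.*

## 3 Residual Grammars and Frequent Contexts

A *context* is a pair of words $c=(l,r)$. Its length is $|lr|$, and $L_c=\{w\mid lwr\in L\}$. We identify a word $u$ with the context $(u,\varepsilon)$.

**Definition 2.** *A context $c=(l,r)$ is* frequent *if $P(l\Sigma^s r)\ge\rho$ for every $0\le s\le h$ such that $L_c[s]\neq\emptyset$.*

**Definition 3.** *A* residual grammar *for $L$ is a grammar in which each nonterminal has a context $c$ and generates $L_c\setminus\{\varepsilon\}$. The context of the start symbol is $(\varepsilon,\varepsilon)$.*

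This is the finite context property of [Cla10, Yos11], with one context per nonterminal. The grammar may be ambiguous.

**Lemma 1.** *Let $L$ be regular. Let $U$ be a finite set that contains $\varepsilon$ and a word defining each prime. Then $L$ has a residual grammar whose contexts are the words of $U$.*

*Proof.* Take the rules $u\to a$ for $a\in L_u$, and $u\to au'$ for $aL_{u'}\subseteq L_u$. From $u$ they derive only words of $L_u$. If $av\in L_u$, then $v$ belongs to a prime included in $L_{ua}$. The converse follows by induction on the length. □

*Example 1.* The language $\{0,1\}^*0\{0,1\}^k$ has a minimal DFA with $2^{k+1}$ states. Its primes are defined by $\varepsilon$ and the words $01^i$, $0\le i\le k$. Choose a length uniformly up to $h+k+1$, give the letter $0$ probability $1/(k+1)$, and keep the positive examples. All words of length at most $k+1$ with at most one $0$ are then frequent, with $1/\rho=O(k^2(h+k))$.

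*Example 2.* Take any binary NFA with $2^d$ states, named by the words $q\in\{0,1\}^d$. Let $K_q$ be the language of state $q$. Then $L=\bigcup_q qK_q$ has depth at most $d$, since its residuals by longer words are unions of languages $K_q$. Small depth thus puts no constraint on the separating words.

One of the $K_q$ can be the set of words $xy$ with $|x|=|y|=k$ and $x_i=y_i=1$ for some $i$. This takes $O(k^2)$ states. The corresponding matrix has rank $2^k-1$, so a source that produces these words has no weighted automaton with fewer than $2^k-1$ states.

## 4 Learning Residual Grammars

In this section, $G$ is an unknown residual grammar for $L$. Its contexts are frequent and have length at most $d$.

### 4.1 Weighted Rules and Their Drift

A *cell* is a triple $\gamma=(l,r,s)$ with $|lr|\le d$ and $1\le s\le h$. Its length is $s$, its frequency is $P(l\Sigma^sr)$, and its language is $L_\gamma=L_{(l,r)}[s]$.

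Let $\Gamma$ be a set that contains all cells of frequency at least $\rho$, and only cells of frequency at least $\rho/2$. For fixed $|l|$ and $|r|$ the events $l\Sigma^sr$ are disjoint, so $|\Gamma|\le2(d+1)^2/\rho$. For $\gamma\in\Gamma$, waiting for an example in $l\Sigma^sr$ and erasing $l$ and $r$ samples the distribution

$$p_\gamma(y)=\mu(y)/\mu(L_\gamma)\ \text{ if } y\in L_\gamma,\qquad p_\gamma(y)=0\ \text{ otherwise.}$$

Let $R$ be the set of all rules over the nonterminals $\Gamma$ whose two sides have the same total length, a letter having length $1$. This set has polynomial size. Give each rule $e$ a weight $w_e\in[0,1]$. The weight of a derivation tree is the product of the weights of its rules. We define

$$g_\gamma(y)=\text{the greatest weight of a derivation of } y \text{ from }\gamma,\qquad Z_\gamma=\sum_y g_\gamma(y),$$

with $g_\gamma(y)=0$ if there is no derivation. Taking the maximum counts each word once, however many derivations it has. For a letter $a$, put $L_a=\{a\}$ in this section, and let $p_a=g_a$ be its indicator.

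A cell is *true* if its context is a context of $G$ and its language is not empty. True cells belong to $\Gamma$. A rule of $R$ is *true* if its cells are true and it is obtained from a rule of $G$ by specifying lengths. For a true rule $e:\gamma\to X_1\cdots X_k$ we have $L_{X_1}\cdots L_{X_k}\subseteq L_\gamma$. Hence

$$w_e^*=\mu(L_{X_1})\cdots\mu(L_{X_k})/\mu(L_\gamma)$$

lies in $(0,1]$, and

$$p_\gamma(y_1\cdots y_k)\ \ge\ w_e^*\,p_{X_1}(y_1)\cdots p_{X_k}(y_k),\tag{1}$$

with equality when the right side is positive. The weights are *optimistic* if $w_e\ge w_e^*$ for every true rule.

**Lemma 2.** *If the weights are optimistic, then $g_\gamma\ge p_\gamma$ for every true cell $\gamma$.*

*Proof.* A word $y\in L_\gamma$ has a derivation by true rules. By the equality case of (1), the product of the $w_e^*$ over this derivation is $p_\gamma(y)$. □

Our aim is to bring every $Z_\gamma$ down to about $1$ while remaining optimistic. Fix a cell $\gamma_0$, write $g=g_{\gamma_0}$ and $Z=Z_{\gamma_0}$, and suppose $Z>0$. When $g(x)>0$, let $T(x)$ be the best derivation of $x$ obtained by choosing the first maximizing rule at each node. It is computable in polynomial time. For a node $\nu$ with cell $\gamma$ and yield $y$, put

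$$f(\nu)=p_\gamma(y)/g_\gamma(y),\qquad \mathrm{def}(\nu)=1-f(\nu).$$

**Definition 4.** *Draw $x$ with probability $g(x)/Z$. The* drift *of a rule $e$ below $\gamma_0$ is*

$$D_e=\mathbf E\sum_{\nu}\Big(\mathrm{def}(\nu)-\sum_{\nu'}\mathrm{def}(\nu')\Big),$$

*where $\nu$ ranges over the nodes of $T(x)$ at which $e$ is applied, and $\nu'$ over the children of $\nu$ that are cells.*

**Lemma 3.**

1. *$\sum_e D_e\ge1-1/Z$.*
2. *If the weights are optimistic and $e$ is true, then $D_e\le h\,(1-w_e^*/w_e)$.*
3. *For every rule, $D_e\le h(b+1)|\Sigma|^h\,w_e/Z$.*

*Proof.* In each tree, the sum over all rules telescopes to the defect of the root. The expectation of $f$ at the root is $\sum_{x:g(x)>0}p_{\gamma_0}(x)/Z\le1/Z$. This proves the first claim.

A rule is applied at most $h$ times in a tree, since the yields of the nodes concerned do not overlap. Let $e$ be true and put $\kappa=w_e^*/w_e$. At a node $\nu$ where $e$ is applied, we have $g_\gamma(y)=w_e\prod_i g_{X_i}(y_i)$. So (1) gives $f(\nu)\ge\kappa\prod_{\nu'}f(\nu')$. All these factors lie in $[0,1]$, by optimism and Lemma 2. Therefore

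$$\mathrm{def}(\nu)\le(1-\kappa)+\sum_{\nu'}\mathrm{def}(\nu'),$$

which proves the second claim.

Finally, the term of a node $\nu$ is at most $1+\sum_{\nu'}f(\nu')$. Both $g(x)$ and $g(x)f(\nu')$ are products of $w_e$ by numbers of $[0,1]$. Summing over at most $|\Sigma|^h$ words proves the third claim. □

The learner cannot evaluate the defect of a given node. It can nevertheless measure the drifts.

**Lemma 4.** *Suppose that every non-zero weight is $\beta^j$ for a rational $\beta\in(0,1)$ and an integer $0\le j\le J$. Then each $Z_\gamma$ can be estimated within a factor $1\pm\theta$. If moreover every $Z_\gamma$ is either $0$ or at least $1/2$, each $D_e$ can be estimated within $\pm\theta$. The time is polynomial, also in $J$, $1/\theta$ and the size of $\beta$.*

*Proof.* A derivation applies at most $2h$ rules, so its total exponent is at most $2hJ$. Recording this exponent in the nonterminals gives a grammar of polynomial size for each set $\{y\mid g_\gamma(y)\ge\beta^j\}$. The function $g_\gamma$ is a known non-negative combination of the indicators of these sets. By Fact 1, we can estimate $Z_\gamma$ and sample approximately from $g_\gamma/Z_\gamma$.

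Let $E(x)$ indicate that $g(x)>0$ and that $T(x)$ applies $e$ at a specified position. The drift $D_e$ is a signed sum of at most $2h(b+1)$ terms of the form $\mathbf E[E(x)]$ or $\mathbf E[E(x)f(\nu)]$. Here $\nu$ is the specified node or one of its children, so its cell $\gamma$ and its position are fixed. Terms of the first form are estimated by sampling $x$.

Consider a term of the second form. It vanishes if $Z_\gamma=0$, so suppose $Z_\gamma\ge1/2$. Write $x=x_1yx_2$, where $y$ occupies the position of $\nu$. Let $o(x_1,x_2)$ be the greatest weight of a derivation of $x_1\gamma x_2$ from $\gamma_0$. Let $O$ be the sum of $o(x_1,x_2)$ over the pairs of the specified lengths. We have

$$g(x_1yx_2)\ge o(x_1,x_2)\,g_\gamma(y).$$

Summing gives $O\le Z/Z_\gamma\le2Z$. When $E(x)=1$ the inequality is an equality, because the best derivation $T(x)$ passes through $\nu$. Therefore

$$\mathbf E[E(x)f(\nu)]=\frac1Z\sum_{x_1,x_2,y}o(x_1,x_2)\,p_\gamma(y)\,E(x_1yx_2).\tag{2}$$

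If $O=0$, this is zero. Otherwise it equals $O/Z$ times the probability that $E(x_1yx_2)=1$, when $(x_1,x_2)$ is drawn from $o/O$ and $y$ is drawn independently from $p_\gamma$.

The word $y$ comes from the examples. We estimate $O$ and sample $(x_1,x_2)$ as in the first paragraph, treating the occurrence of $\gamma$ as a new letter at a fixed position. Since $O/Z\le2$, polynomially many trials suffice. □

### 4.2 The *Backtrace* Algorithm

The algorithm has three phases.

- The *marking* phase finds the frequent cells.
- The *correction* phase lowers weights that are provably too high.
- The *extraction* phase turns the weighted grammar into languages.

**Input:** $\mu,h,d,\rho,\alpha,\delta$ and examples drawn from $P$.

**Marking phase**

Estimate the frequencies of all cells within $\rho/4$. Let $\Gamma$ be the set of cells whose estimate is at least $3\rho/4$, and build $R$. Put

$$\eta=\frac\alpha4,\qquad\sigma=\frac{\eta}{3|R|+3},\qquad\beta=1-\frac{\sigma}{3h}.$$

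**Correction phase**

Set all weights to $1$, then repeat the following steps.

1. Compute estimates $\hat Z_\gamma$ of all the $Z_\gamma$ within a factor $1\pm\eta/10$.
2. **If** some cell has $0<\hat Z_\gamma<3/4$, **then** set the weights of all its rules to $0$.
3. **Else if** some cell has $\hat Z_{\gamma_0}>1+0.7\eta$, **then** estimate all drifts below $\gamma_0$ within $\sigma/3$. Multiply by $\beta$ the weight of a rule with the greatest estimate.
4. **Else** end the phase.

**Extraction phase**

Round each $\mu(a)$ down to an integer power $\tilde\mu(a)$ of $\beta$. For each $\gamma\in\Gamma$, draw $O(\log(|\Gamma|/\delta))$ words $y$ from $p_\gamma$, and let $m_\gamma$ be the least observed value of $g_\gamma(y)/\mu(y)$.

**Output:** the sets $H_\gamma=\{y\in\Sigma^s\mid g_\gamma(y)\ge m_\gamma\tilde\mu(y)/2\}$ for $\gamma=(l,r,s)\in\Gamma$, and $H_\gamma=\emptyset$ for the other cells.

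### 4.3 Example

Let $L$ be the set of binary words with an even number of 1s, and let $\mu=1$. Write $\mathrm{Even}_s$ and $\mathrm{Odd}_s$ for the cells of length $s$ defined by the words $\varepsilon$ and $1$. Suppose that the true rules have their correct weights, which are $1/2$ above length $1$. Suppose that a single wrong rule remains, $\mathrm{Even}_s\to0\,\mathrm{Odd}_{s-1}$, also with weight $1/2$.

Below $\mathrm{Even}_{s+1}$ we have $Z=5/4$. With probability $1/5$, the word $x$ is $00y$ with $y$ odd, and is not in $L$. Its derivation starts with the true rule $\mathrm{Even}_{s+1}\to0\,\mathrm{Even}_s$. The defect is $1$ on both sides of this rule, so its drift is $0$. The wrong rule goes from defect $1$ to defect $0$, and receives the whole drift $1/5$.

### 4.4 Results

**Lemma 5.** *The correction phase stops after polynomially many rounds. The weights are then optimistic, and $Z_\gamma\le1+\eta$ for every $\gamma\in\Gamma$.*

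*Proof.* The initial weights are optimistic. As long as they remain so, true cells have $Z_\gamma\ge1$ by Lemma 2, and step 2 affects no true rule.

When step 3 is executed, every $Z_\gamma$ is $0$ or at least $1/2$, so Lemma 4 applies. Moreover $Z_{\gamma_0}\ge1+\eta/2$. By Lemma 3(1), the drifts sum to at least $\eta/3$, so one of them is at least $\sigma$. The selected rule $e$ therefore has $D_e\ge\sigma/3$. If $e$ is true, Lemma 3(2) gives $w_e^*\le\beta w_e$. The weights thus remain optimistic.

By Lemma 3(3), the selected rule satisfies $w_e\ge(1-\beta)/((b+1)|\Sigma|^h)$. So each rule is selected at most

$$J=1+\frac1{1-\beta}\,\ln\frac{(b+1)|\Sigma|^h}{1-\beta}$$

times, which is polynomial. Step 2 is executed at most once per cell. At the end, $Z_\gamma\le(1+0.7\eta)/(1-0.1\eta)\le1+\eta$. □

**Theorem 1.** *Suppose that $L$ has a residual grammar whose contexts are frequent and of length at most $d$. Backtrace runs in polynomial time. With probability at least $1-\delta$, for every context $c$ of this grammar and every $1\le s\le h$, it outputs a grammar for a set $H_c[s]$ such that*

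$$L_c[s]\subseteq H_c[s]\qquad\text{and}\qquad\mu(H_c[s])\le(1+\alpha)\,\mu(L_c[s]).$$

*In particular, this holds for $L$ itself.*

*Proof.* For fixed $|l|$ and $|r|$, the frequencies of the cells are point probabilities of a single random variable. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\rho^{-2}\log((d+2)/\delta))$ examples suffice for the marking phase.

If $L_c[s]$ is empty, its cell is not marked and $H_c[s]$ is empty. Otherwise its cell $\gamma$ is true. Put $M=\mu(L_\gamma)$. By Lemmas 2 and 5,

$$g_\gamma\ge p_\gamma\qquad\text{and}\qquad\sum_y\big(g_\gamma(y)-p_\gamma(y)\big)\le\eta.\tag{3}$$

For $y$ drawn from $p_\gamma$, the variable $Mg_\gamma(y)/\mu(y)-1$ is thus non-negative, with mean at most $\eta\le1/4$. By Markov's inequality, $1/M\le m_\gamma\le2/M$ with the required probability.

The upper bound on $m_\gamma$ gives $L_\gamma\subseteq H_\gamma$. Since $\beta^h\ge1/2$, we have $\mu(y)\le2\tilde\mu(y)$. The lower bound then gives $\mu(y)\le4Mg_\gamma(y)$ for $y\in H_\gamma$. By (3),

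$$\mu(H_\gamma\setminus L_\gamma)\le4\eta M=\alpha M.$$

Finally, the weight of a derivation of $y$, divided by $\tilde\mu(y)$, is a power of $\beta$ with a polynomially bounded exponent. Recording this exponent in the nonterminals gives a grammar of polynomial size for $H_\gamma$. □

## 5 Recovering a Small Automaton

Now $L$ is regular and has $n$ primes. The learner is given a prefix-closed set $U$ of $N$ frequent words of length at most $d$. This set contains a word defining each prime, but the learner does not know which words these are. When $L$ has depth at most $d$, the natural choice is $U=\Sigma^{\le d}$. We follow the plan of DeLeTe, with the output of Backtrace in place of the negative examples.

### 5.1 Estimating Inclusions

Put $\xi=\alpha/(14N^3|\Sigma|(h+1))$, and let $m=O((N+\log(h|\Sigma|/\delta))/\xi)$ be large enough. Apply Lemma 1 and Theorem 1 with an accuracy $\alpha'\le\xi$ such that $2\alpha'mN^2(h+1)\le\delta/4$. We obtain sets $H_u[s]$ for $u\in U$ and $1\le s\le h$. Since $u$ is frequent, the examples also tell us whether $u\in L$, and we put $H_u[0]=L_u[0]$. Let $H_u=\bigcup_sH_u[s]$.

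For each non-empty $L_u[s]$ with $s\le h$, use fresh examples to draw a sample $S_u[s]$ of $m$ of its words, with probabilities proportional to $\mu$. Let $S_u$ be the union of these samples. By union bounds, we may assume the following.

- **(A)** Let $K$ be a union of residuals $L_q$ with $q\in U$, or a set $z^{-1}H_q$ with $q\in U$ and $|z|\le1$. If $S_u[s]\subseteq K$, then $\mu(L_u[s]\setminus K)\le\xi\,\mu(L_u[s])$.
- **(B)** If $\mu(L_q[s])\le2\mu(L_u[s])$, then $S_u[s]$ contains no word of $H_q\setminus L_q$.

Indeed, (A) concerns at most $2^N+N(|\Sigma|+1)$ sets $K$. In (B), each drawn word fails with probability at most $2\alpha'$.

For $q,u\in U$ and $|z|\le1$, write $q\prec_zu$ if $zv\in H_u$ for every $v\in S_q$ such that $|zv|\le h$. Let $\preceq$ be the transitive closure of $\prec_\varepsilon$. For two languages, write $K\sqsubseteq_\theta K'$ if $\mu(K[s]\setminus K')\le\theta\,\mu(K'[s])$ for all $s\le h$.

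**Lemma 6.** *If $zL_q\subseteq L_u$, then $q\prec_zu$. Conversely, if $q\preceq u'\prec_zu$, then $zL_q\sqsubseteq_{6N\xi}L_u$.*

*Proof.* The first claim holds because $L_u[s]\subseteq H_u[s]$.

Suppose that $q\prec_zu$. Put $K=(zL_q)[s]$ and $M=\mu(L_u[s])$. By (A), $\mu(K\setminus H_u)\le\xi\mu(K)$. Hence $\mu(K)\le(1+\xi)M/(1-\xi)\le2M$, and $\mu(K\setminus L_u)\le3\xi M$. So $zL_q\sqsubseteq_{3\xi}L_u$.

When relations $\sqsubseteq_\theta$ are composed, the quantities $1+\theta$ multiply. A shortest chain has at most $N$ links, and $(1+3\xi)^N\le1+6N\xi$. □

Let $V_q=\bigcup\{S_u\mid q\preceq u\}$. If $q\preceq u$, then $V_u\subseteq V_q$. Since $6N\xi\le1$, Lemma 6 and (B) give

$$V_q\cap H_q=V_q\cap L_q.\tag{4}$$

### 5.2 The Reduction

Start with $Q=U$. Remove a word $u$ from $Q$ if every word of $V_u\cap H_u$ belongs to some $H_q$ with $q\in Q\setminus\{u\}$ and $q\preceq u$. Repeat while this is possible.

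**Lemma 7.** *Throughout the reduction, for every $u\in U$ and $v\in V_u\cap L_u$, there is a word $q\in Q$ with $q\preceq u$ and $v\in L_q$. At the end, $|Q|\le n$.*

*Proof.* The property holds initially with $q=u$. Suppose that $q$ is removed. Since $v\in V_u\subseteq V_q$, the removal condition and (4) give a remaining $q'\preceq q$ with $v\in L_{q'}$. So the property is preserved.

Fix one defining word in $U$ for each prime. Let $r$ belong to the final set $Q$. There is a word $v_r\in V_r\cap L_r$ that belongs to no $L_q$ with $q\in Q\setminus\{r\}$ and $q\preceq r$. Choose one of the fixed words $p$ such that $v_r\in L_p\subseteq L_r$. Then $p\preceq r$ and $v_r\in V_p$. The first property gives $q\in Q$ with $q\preceq p$ and $v_r\in L_q$. Necessarily $q=r$, so $r\preceq p$.

Suppose that $r'\in Q$ is assigned the same word $p$. Then $r'\preceq p\preceq r$ and $v_r\in L_p\subseteq L_{r'}$, so $r'=r$. The assignment is therefore injective. □

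Put

$$\mathrm{next}(u,a)=\{q\in Q\mid q\preceq u'\prec_au\text{ for some }u'\in U\}.$$

We build two automata. In both, a state $u$ is final if $u\in L$.

- $B$ has the states $Q$, the initial states $\{q\in Q\mid q\preceq\varepsilon\}$, and the transition function $\mathrm{next}$.
- $A$ has as states $\varepsilon$ and the prefixes of the words of $Q$. Its only initial state is $\varepsilon$. From $u$, the letter $a$ leads only to $ua$ if $ua$ is a state, and to $\mathrm{next}(u,a)$ otherwise.

In $A$, each state $u$ is the only state reached by the word $u$. Hence $A$ is an RFSA.

### 5.3 Results

**Theorem 2.** *Under the hypotheses of this section, one can compute from positive examples, in time polynomial also in $N$, an NFA $B$ and an RFSA $A$ with the following properties. With probability at least $1-\delta$, $B$ has at most $n$ states, $A$ has at most $nd+1$ states, and the language $K$ of either automaton satisfies*

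$$\mu(K[t]\,\triangle\,L[t])\le\alpha\,\mu(L[t])\qquad\text{for every }t\le h.$$

*Proof.* The numbers of states follow from Lemma 7. Consider either automaton. For a state $u$, let $\tilde L_u$ be the union of the languages $aL_q$ over its transitions $u\xrightarrow{a}q$. Put $\xi'=7N^2|\Sigma|\xi$. We claim that

$$\mu(\tilde L_u[s]\,\triangle\,L_u[s])\le\xi'\mu(L_u[s])\qquad(1\le s\le h).\tag{5}$$

A transition from $u$ to $ua$ in $A$ causes no error. By Lemma 6, each other transition adds a relative weight at most $6N\xi$ outside $L_u$, and there are at most $N|\Sigma|$ of them.

For the missing words, recall that $L_{ua}$ is a union of at most $N$ primes $L_p$, each satisfying $p\prec_au$. By Lemma 7 and (A), the languages $L_q$ with $q\in Q$ and $q\preceq p$ cover all but a fraction $\xi$ of $L_p[s-1]$. The missing weight is therefore at most

$$\sum_a\mu(a)\,N\xi\,\mu(L_{ua}[s-1])=N\xi\,\mu(L_u[s]).$$

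This proves (5).

Fix $t\le h$. Let $X_{q,i}$ be the set of words of length $i$ that reach the state $q$, and put

$$K_i=\bigcup_qX_{q,i}\,L_q[t-i].$$

Then $K_t=K[t]$. The argument for (5), applied to the initial states, gives $\mu(K_0\triangle L[t])\le\xi'\mu(L[t])$. For $i<t$ we have $K_{i+1}=\bigcup_qX_{q,i}\,\tilde L_q[t-i]$. Since $\mu(X_{q,i})\,\mu(L_q[t-i])\le\mu(K_i)$, inequality (5) gives

$$\mu(K_i\,\triangle\,K_{i+1})\le N\xi'\mu(K_i).$$

The total relative error is at most $(1+N\xi')^{h+1}-1\le e^{\alpha/2}-1\le\alpha$. □

The error bound also holds if the reduction is skipped, that is, with $Q=U$. We now return to labelled examples, for which no hypothesis of frequency is needed.

**Theorem 3.** *Let $L$ be any regular language with $n$ primes and depth at most $d$, where $d\ge1$. Suppose that the examples are labelled, that they are uniform given their length, and that each length up to $h+d$ has probability at least $\pi$. In time polynomial in $|\Sigma|^d$, $h$, $1/\pi$, $1/\alpha$ and $\log(1/\delta)$, one can compute an RFSA and an NFA such that, with probability at least $1-\delta$:*

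- *each misclassifies at most a fraction $\alpha$ of the words of each length $t\le h$;*
- *the RFSA accepts every word of $L$;*
- *the NFA has at most $n+2$ states.*

*Proof.* Put $T=h+d$ and take two new letters $\diamond$ and $\#$. Let

$$C=(\Sigma\cup\{\diamond\})^*\#,\qquad L'=L\cup C.$$

The non-empty residuals of $L'$ are $C$, $\{\varepsilon\}$ and the languages $L_u\cup C$. So $L'$ has at most $n+2$ primes, all defined by words of $U=\Sigma^{\le d}\cup\{\diamond,\#\}$.

Put $\mu(a)=1/|\Sigma|$ for $a\in\Sigma$, $\mu(\diamond)=1/T$ and $\mu(\#)=1$. Then $1\le\mu(C[t])\le3$ for $1\le t\le T$. We simulate a source for $L'$. Choose $t$ uniformly in $\{0,\dots,T\}$, then choose at most one of the following actions.

- With probability $1/4$, wait for an example of length $t$ and output it if it is positive.
- With probability $\mu(C[t])/4$, output a word of $C[t]$ drawn proportionally to $\mu$.

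Restart if nothing is output. Each attempt succeeds with probability at least $1/8$. A word $x\in L'$ of length at most $T$ is produced with probability proportional to $\mu(x)$, and at least $\mu(x)/(4T+4)$. Hence all words of $U$ are frequent, with $1/\rho=(4T+4)\,T\,|\Sigma|^d$.

Apply Theorem 2 with accuracy $\alpha/4$. Since $\mu(L'[t])\le4$, erasing the transitions labelled by the new letters from $B$ gives the required NFA.

For the RFSA, build $A$ with $Q=U$, and keep only the letters of $\Sigma$ and the states of $\Sigma^{\le d}$. This adds no accepted word. Each state $u$ is still the only state reached by $u$, so the result is an RFSA. By Lemma 6, when $|u|=d$ it has a transition $u\xrightarrow{a}p$ whenever $p\in\Sigma^{\le d}$ and $aL_p\subseteq L_u$. It therefore accepts all of $L$. □

## 6 Remarks and Conclusion

Theorem 3 gives PAC learning in the usual sense when lengths are geometric with mean $\ell\ge1$. Take $h=\lceil(\ell+1)\ln(1/\alpha)\rceil$. Longer words have probability at most $\alpha$, and one can take $\pi=\alpha^22^{-d-1}/(\ell+1)$. The RFSA then has error at most $2\alpha$ under the distribution of the examples. In this setting the conjecture of [DLT00] holds: long separating words cost nothing.

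Exact identification is kept as a limiting case. Suppose that, in Theorem 2, $h$ is large enough to reveal every failure of inclusion among the languages $zL_q$, for $|z|\le1$ and $q\in U$, and their unions. Suppose also that $\xi'$ is smaller than every ratio $\mu(x)/\mu(\Sigma^{|x|})$ with $|x|\le h$. All the approximate inclusions above are then exact. So $Q$ represents each prime exactly once, and $B$ is the canonical RFSA.

Neither the bound on the depth nor the variety of lengths can simply be removed from Theorem 3. Assuming local pseudorandom generators with polynomial stretch, DFA of polynomial size are not learnable in polynomial time under the uniform distribution on $\{0,1\}^k$ [DV21]. Unfold such a DFA so that it accepts only words of length $k$. Examples of other lengths then carry no information, so $|\Sigma|^d$ cannot be replaced by a polynomial in $n$ and $d$. If we further apply the construction of Example 2, the depth becomes logarithmic, and the language remains hard to learn from examples of the single length $k+d$.

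Our results are not distribution-free, and the degrees of our polynomials are large. The letter weights, however, are used by Backtrace only in the extraction phase. By (3), the distributions $p_\gamma$ of the true cells are learned without knowing them. It remains open whether the method extends to nonterminals defined by an intersection of several contexts, which membership queries can handle.
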